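\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\M}{{\mathcal M}}
\newcommand{\LL}{{\mathbf L}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{remark}[theo]{Remark}

\begin{document}

\title[Almost everywhere matrix recovery]{An elementary proof of almost
everywhere injectivity for the matrix recovery problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Matrix recovery asks whether a $p\times q$ matrix of rank at most $r$ is
determined by $N$ linear measurements. A theorem of Rong, Wang and Xu places
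the threshold for recovering almost every such matrix at $(p+q)r-r^2$, even
when the measurement matrices are confined to certain varieties. We give a
short proof which treats the real and complex cases together and does not
use the dimension of any fibre or intersection. Counting monomials gives a
polynomial relation among the measurements, and its lowest coefficient
vanishes wherever recovery fails. Two cases of the original statement are
false as printed; we give counterexamples and prove the corrected statements.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{The Matrix Recovery Problem}

Let $\F$ be $\R$ or $\C$, and give $\F^{p\times q}$ the nondegenerate
bilinear form $\ip{A,P}=\Tr(A^TP)$. A tuple $\A=(A_j)_{j=1}^N$ of
$p\times q$ matrices defines the measurement map
\[
   \LL_\A(P)=\bigl(\ip{A_1,P},\dots,\ip{A_N,P}\bigr)\in\F^N .
\]
One wishes to find $P$ from $\LL_\A(P)$, knowing that $P$ lies in a given
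set $\M$. The main example is the variety of matrices of low rank. Throughout
we fix $1\le r\le\min(p,q)$ and write
\[
   \M_r=\{P\in\F^{p\times q}:\rank P\le r\},\qquad K=(p+q)r-r^2=\dim\M_r .
\]

\subsection{Almost Everywhere Recovery}

Fewer measurements are needed if a negligible set of matrices may be lost.

\begin{defi}[\cite{RWX}]
The tuple $\A$ \emph{recovers} $P\in\M$ if no other $Q\in\M$ has
$\LL_\A(Q)=\LL_\A(P)$. It has the \emph{almost everywhere $\M$-recovery
property} if it recovers almost every $P\in\M$.
\end{defi}

On a variety, ``almost every'' refers to Hausdorff measure, and ``generic''
means outside a subvariety of smaller dimension. As usual, a property which
holds on an irreducible variety wherever some nonzero polynomial function
does not vanish holds generically and almost everywhere. We prove all our
positive results in this form.

\subsection{Related Work}

Eldar, Needell and Plan \cite{ENP} showed that $K+1$ Gaussian measurements
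almost surely recover a fixed square matrix of rank $r$. Riegler, Stotz and
B\"olcskei \cite{RSB} reached the same count for real measurement matrices,
unconstrained or of rank one, by covering numbers and concentration
estimates. For unconstrained measurements of a general variety, it follows
from Noether normalization \cite{BGMV}.

Rong, Wang and Xu \cite{RWX}, building on \cite{WX}, confine each $A_j$ to a
variety $V_j$. They bound the dimension of the set of pairs $P\ne Q$ with
equal measurements, using an incidence variety, the theorem on fibre
dimension and Krull's principal ideal theorem. They obtain the real case by
complexification.

The shortest earlier argument known to us is that of Gesmundo, Grosdos and
Uschmajew \cite{GGU}. They show that a \emph{fixed} $P\in\M$ is recovered by
$\dim\M+1$ generic measurements from an irreducible variety lying in no
hyperplane. They cut $\M$ by one hyperplane at a time, and split each section
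into irreducible components to see that its dimension drops. The good choices
of $A_j$ then depend on $P$ and on $A_1,\dots,A_{j-1}$. To reach the theorem
of \cite{RWX} one must still combine these choices and exchange the
quantifiers on $\A$ and $P$. The standard way is to apply the theorem of
Chevalley or of Tarski and Seidenberg to the set of bad pairs $(\A,P)$, and
then a fibre dimension or Fubini argument.

\subsection{Our Contribution}

We give a new proof of the main results of \cite{RWX}, which are Theorems 1.1
and 1.2 there.

\begin{theo}\label{th:random}
Let $N>K$. If $\A$ is drawn from an absolutely continuous distribution on
$(\F^{p\times q})^N$, then almost surely it has the almost everywhere
$\M_r$-recovery property.
\end{theo}

This is the unconstrained case of the main theorem.

\begin{theo}\label{th:main}
If $N<K$, then no $\A$ has the almost everywhere $\M_r$-recovery property.
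If $N>K$, then a generic $\A\in V_1\times\dots\times V_N$ has it in each of
the following cases.
\begin{itemize}
\item[\rm(A)] $V_j=\M_{r_j}$, where $1\le r_j\le\min(p,q)$.
\item[\rm(B)] $\F=\R$, $p=q=d\ne2$, and $V_j$ is the orthogonal group $O(d)$.
\item[\rm(C)] $\F=\R$, $p=q=d$, and $V_j$ is the set of projections $A=A^2$
of rank $r_j$, where $1\le r_j\le d-1$.
\end{itemize}
If in {\rm(C)} only orthogonal projections are allowed, then for generic $\A$
the vector $\LL_\A(P)$ determines $P+P^T$ for almost every $P\in\M_r$.
\end{theo}

The statement departs from \cite{RWX} in two places, and both changes are
forced. First, (C) is printed there with orthogonal projections. These cannot
tell $P$ from $P^T$, and the supporting argument
\cite[Proposition 4.1(C)]{RWX} in fact concerns all projections. Second, (B)
is printed without excluding $d=2$, where it fails on entire components of
$O(2)^N$. Proposition \ref{pr:false} proves both failures and shows that (B)
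holds on the remaining components. So every case of the printed theorem is
either proved or refuted below.

The proof has two steps. Since $N>K$, the $N$ quantities $\ip{A_j,Q-P}$ with
$Q\in\M_r$ satisfy a polynomial relation whose coefficients depend only on
$\A$ and $P$. Cancelling one factor at a time shows that its lowest
coefficient $c(\A,P)$ vanishes whenever $\A$ fails to recover $P$. The first
step is linear algebra, and the second is the cancellation law in an integral
domain. No auxiliary variety has to be decomposed, projected or complexified.
Because $c$ is a single polynomial in $\A$ and $P$, the order of the
quantifiers causes no difficulty.

Section 2 contains two elementary lemmas. Section 3 constructs $c$, deduces
the threshold, and extends it to arbitrary varieties $\M$. Section 4 treats
the sets $V_j$ of Theorem \ref{th:main}.

\section{Background from Algebra}

For a nonempty set $S\subset\F^n$, let $\F[S]$ be the ring of polynomial
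functions on $S$. The set $S$ is \emph{irreducible} if $\F[S]$ is an integral
domain.

\begin{lem}\label{le:irr}
\begin{itemize}
\item[\rm(A)] The image of a nonempty connected open subset of $\F^m$ under
an analytic map is irreducible.
\item[\rm(B)] If $S$ and $T$ are irreducible, so is $S\times T$.
\end{itemize}
\end{lem}

\begin{proof}
(A) By the identity theorem, the analytic functions on a connected open set
form an integral domain.

(B) Let $f,g\in\F[S\times T]$ be nonzero, say $f(\cdot,t_1)\ne0$ and
$g(\cdot,t_2)\ne0$. Choose $s\in S$ with $f(s,t_1)g(s,t_2)\ne0$, and then
$t\in T$ with $f(s,t)g(s,t)\ne0$.
\end{proof}

The next fact is classical; see Perron \cite{Perron}. We recall the usual
counting proof.

\begin{lem}\label{le:dep}
Let $R$ be an integral domain and let $z_1,\dots,z_N\in R[t_1,\dots,t_K]$
with $N>K$. Then $F(z_1,\dots,z_N)=0$ for some nonzero
$F\in R[y_1,\dots,y_N]$.
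\end{lem}

\begin{proof}
Let $\delta\ge1$ bound the degrees of the $z_j$. The $m^N$ products
$z_1^{\alpha_1}\cdots z_N^{\alpha_N}$ with $0\le\alpha_j<m$ involve at most
$(\delta Nm)^K$ monomials in $t$. For large $m$ they are therefore linearly
dependent over the fraction field of $R$. Clear the denominators.
\end{proof}

The variety $\M_r$ consists of the products $XY$ with $X\in\F^{p\times r}$
and $Y\in\F^{r\times q}$, so it is irreducible. We use the polynomial map
\[
   \varphi:\F^K=\F^{(p-r)\times r}\times\F^{r\times q}\longrightarrow\M_r,
   \qquad \varphi(Z,W)=\begin{pmatrix}W\\ ZW\end{pmatrix}.
\]
Its image contains $XY$ whenever the top $r\times r$ block of $X$ is
invertible, so it is dense in $\M_r$. The open set $U=\{(Z,W):\rank W=r\}$ is
mapped diffeomorphically onto the open subset of $\M_r$ where the first $r$
rows are independent.

\section{Almost Everywhere Recovery: General Results}

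We call a matrix $D$ \emph{orthogonal} to a set $S$ if $\ip{A,D}=0$ for all
$A\in S$. We write $V=V_1\times\dots\times V_N$. The next theorem is the
whole of the new argument.

\begin{theo}\label{th:key}
Let $N>K$, and let $V_1,\dots,V_N\subset\F^{p\times q}$ be irreducible. There
is a nonzero $c\in\F[V\times\M_r]$ with the following property. If $\A\in V$
and $P,Q\in\M_r$ satisfy $\LL_\A(P)=\LL_\A(Q)$, and $Q-P$ is orthogonal to
none of the $V_j$, then $c(\A,P)=0$.
\end{theo}

\begin{proof}
\emph{Step 1: the relation.} The ring $R=\F[V\times\M_r]$ of functions of
$(\A,P)$ is a domain by Lemma \ref{le:irr}. Apply Lemma \ref{le:dep} to
$z_j=\ip{A_j,\varphi(t)-P}\in R[t_1,\dots,t_K]$. Since $\varphi$ has dense
image, we obtain a nonzero $F_0=F_0(\A,P;y)\in R[y_1,\dots,y_N]$ such that
\begin{equation}\label{eq:rel}
   F_0\bigl(\A,P;\LL_\A(Q-P)\bigr)=0
   \qquad\text{for all }\A\in V\text{ and }P,Q\in\M_r .
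\end{equation}
For $j=1,\dots,N$ in turn, write
\[
   F_{j-1}=y_j^{m_j}G_j\quad\text{with $m_j\ge0$ maximal},
   \qquad F_j=G_j\big|_{y_j=0}.
\]
Each $F_j$ is nonzero and free of $y_1,\dots,y_j$. Hence $c=F_N$ is a nonzero
element of $R$. It is the coefficient of the lexicographically lowest
monomial of $F_0$.

\emph{Step 2: cancellation.} Fix $P,Q\in\M_r$ such that $D=Q-P$ is orthogonal
to none of the $V_j$. We show by induction on $j$ that, for every $\A\in V$,
\begin{equation}\label{eq:ind}
   \ip{A_1,D}=\dots=\ip{A_j,D}=0
   \quad\Longrightarrow\quad F_j\bigl(\A,P;\LL_\A(D)\bigr)=0 .
\end{equation}
The case $j=0$ is \eqref{eq:rel}, and the case $j=N$ is the theorem. Let
$j\ge1$, let $\A$ satisfy the left side of \eqref{eq:ind}, and let $\A^B$ be
$\A$ with $A_j$ replaced by $B$. The case $j-1$ applies to $\A^B$ and gives
\[
   \ip{B,D}^{m_j}\cdot G_j\bigl(\A^B,P;\LL_{\A^B}(D)\bigr)=0
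   \qquad\text{for all }B\in V_j .
\]
As functions of $B$, both factors lie in the domain $\F[V_j]$, and the first
is nonzero. So the second vanishes identically. Since $\ip{A_j,D}=0$, its
value at $B=A_j$ is $F_j(\A,P;\LL_\A(D))$.
\end{proof}

\begin{remark}
Both devices have precedents in elimination theory. A relation with nonzero
constant term certifies that a system has no solution; see \cite{Kayal,GSS}.
Our system always has the solution $Q=P$, so the constant term of $F_0$ is
zero. Passing to the lowest nonzero coefficient is analogous to Canny's
treatment of identically vanishing resultants \cite{Canny}.
\end{remark}

We now deduce the threshold. Part (A) is the rank theorem argument of
\cite{RWX}, shortened. The hypothesis on the $V_j$ in part (B) is the one
used in \cite{GGU}.

\begin{theo}\label{th:threshold}
\begin{itemize}
\item[\rm(A)] If $N<K$, then no $\A$ has the almost everywhere
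$\M_r$-recovery property.
\item[\rm(B)] If $N>K$ and each $V_j$ is an irreducible variety spanning
$\F^{p\times q}$, then a generic $\A\in V$ has this property.
\end{itemize}
\end{theo}

\begin{proof}
(A) Regard $\LL_\A\circ\varphi:U\to\F^N$ as a smooth real map. Its
differential attains its largest rank $\rho$ on a nonempty open set
$U'\subset U$, and $\rho\le\dim_\R\F^N<\dim_\R U'$. The level sets of a
smooth map of constant rank $\rho$ are submanifolds of codimension $\rho$
\cite[Theorem 5.12]{Lee}, so no level set in $U'$ is a single point. Hence no
matrix in $\varphi(U')$ is recovered, and this set has positive measure in
$\M_r$.

(B) Take $c$ from Theorem \ref{th:key}. No nonzero matrix is orthogonal to a
spanning set, so $\A$ recovers $P$ whenever $c(\A,P)\ne0$. Choose $P_0$ such
that $c(\cdot,P_0)$ is nonzero in $\F[V]$. A generic $\A$ has
$c(\A,P_0)\ne0$. For such $\A$ the function $c(\A,\cdot)$ is nonzero in
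$\F[\M_r]$, and $\A$ recovers every $P$ outside its zero set.
\end{proof}

The rest of this section is not needed for Theorems \ref{th:random} and
\ref{th:main}. It shows that the same proof gives the general almost
everywhere results \cite[Theorems 3.3(A) and 3.4(A)]{RWX}, with no assumption
of homogeneity or on complexifications. The hypothesis below is the
admissibility condition of \cite{WX,RWX}. We use three basic facts about real
or complex varieties \cite{BCR,Harris}. A variety has finitely many
irreducible components. The dimension of a component is the transcendence
degree of its function field. A variety of dimension $k$ has a nonempty
relatively open subset which is a manifold of dimension $k$ over $\F$.

\begin{theo}\label{th:general}
Let $\M,V_1,\dots,V_N\subset\F^{p\times q}$ be varieties. Suppose that no
difference of two distinct points of $\M$ is orthogonal to a top-dimensional
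component of any $V_j$. Then the almost everywhere $\M$-recovery property
holds for no $\A$ if $N<\dim\M$, and for generic $\A\in V$ if $N>\dim\M$.
\end{theo}

\begin{proof}
For $N<\dim\M$, repeat the proof of Theorem \ref{th:threshold}(A) with a
chart of the manifold just mentioned in place of $\varphi$.

Let $N>\dim\M$. Treating each choice of top-dimensional components
separately, we may assume that the $V_j$ are irreducible. Fix a component $X$
of $\M$ and put $R=\F[V\times X]$. For each component $Y$ of $\M$, the domain
$\F[V\times X\times Y]$ is generated over $R$ by $\F[Y]$, so its transcendence
degree over $R$ is at most $\dim Y<N$. Its $N$ elements $\ip{A_j,Q-P}$ thus
satisfy a nonzero relation over $R$. The product of these relations over all
$Y$ is a nonzero $F_0$ satisfying \eqref{eq:rel} for $P\in X$ and $Q\in\M$.
From this point the proofs of Theorems \ref{th:key} and
\ref{th:threshold}(B) apply unchanged, and show that a generic $\A$ recovers
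almost every $P\in X$. There are only finitely many $X$.
\end{proof}

Taking $X$ to be a single point in this proof gives
\cite[Theorem 1.1]{GGU} over $\F$ as well.

\section{Cases of Almost Everywhere Recovery}

\subsection{Irreducible spanning varieties}

Let $E_{ik}$ denote the matrix units.

\begin{prop}\label{pr:span}
The following varieties are irreducible and have the stated spans.
\begin{itemize}
\item[\rm(A)] $\M_s$ for $1\le s\le\min(p,q)$. It spans $\F^{p\times q}$.
\item[\rm(B)] $SO(d)$ and $O(d)\setminus SO(d)$. Each spans $\R^{d\times d}$
if $d\ne2$.
\item[\rm(C)] The real $d\times d$ projections of rank $s$, for
$1\le s\le d-1$. They span $\R^{d\times d}$.
\item[\rm(D)] The orthogonal projections among those in {\rm(C)}. They span
the symmetric matrices.
\end{itemize}
\end{prop}

\begin{proof}
In each case irreducibility follows from Lemma \ref{le:irr}(A) and the
parametrization given.

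(A) This set was parametrized in Section 2, and it contains every $E_{ik}$.

(B) The group $SO(d)$ consists of the matrices $e^S$ with $S^T=-S$. The other
coset is its image under an invertible linear map, so it suffices to consider
$SO(d)$. The case $d=1$ is trivial. For $d\ge3$, the diagonal matrices in
$SO(d)$ with first entry $1$ have average $E_{11}$, because the signs of any
two other entries may be reversed together. So the span contains $GE_{11}H$
for all $G,H\in SO(d)$, and in particular every $E_{ik}$.

(C) Let $J$ be a diagonal projection of rank $s$. The set consists of the
matrices $GJG^{-1}$. Changing the sign of a column of $G$ does not affect
$GJG^{-1}$, so $G$ may be taken in the connected open set $\det G>0$. Given
$i\ne k$, choose $J$ with $J_{ii}=1$ and $J_{kk}=0$. Then $J+E_{ik}$ and
$J-E_{ii}+E_{kk}$ are also projections of rank $s$. So the span contains all
$E_{ik}$ and $E_{ii}-E_{kk}$, hence all matrices of trace zero. It also
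contains $J$, whose trace is nonzero.

(D) This set consists of the matrices $e^SJe^{-S}$ with $S^T=-S$. As in (C),
its span contains $J$ and all $E_{ii}-E_{kk}$, hence all diagonal matrices.
The span is invariant under orthogonal conjugation, so by the spectral
theorem it is the space of symmetric matrices.
\end{proof}

\begin{proof}[Proof of Theorems \ref{th:random} and \ref{th:main}]
The case $N<K$ is Theorem \ref{th:threshold}(A). Cases (A)--(C) follow from
Theorem \ref{th:threshold}(B) and Proposition \ref{pr:span}; in (B) we apply
them to each of the $2^N$ components of $O(d)^N$. Theorem \ref{th:random} is
case (A) with $r_j=\min(p,q)$, since the zero set of a nonzero polynomial is
Lebesgue null.

For orthogonal projections, take $c$ from Theorem \ref{th:key}. If
$c(\A,P)\ne0$ and $Q\in\M_r$ has the same measurements as $P$, then $Q-P$ is
orthogonal to some $V_j$. By Proposition \ref{pr:span}(D) it is
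skew-symmetric, so $Q+Q^T=P+P^T$. As before, for generic $\A$ we have
$c(\A,P)\ne0$ for almost every $P$.
\end{proof}

\subsection{The two exceptional cases}

It remains to justify the changes made to \cite[Theorem 1.2]{RWX}.

\begin{prop}\label{pr:false}
Let $\F=\R$ and $p=q=d\ge2$.
\begin{itemize}
\item[\rm(A)] No tuple of orthogonal projections has the almost everywhere
$\M_r$-recovery property.
\item[\rm(B)] Let $d=2$. On a component of $O(2)^N$ whose tuples contain at
least two rotations and at least two reflections, a generic $\A$ recovers
every matrix. On all other components, no $\A$ has the almost everywhere
$\M_r$-recovery property.
\end{itemize}
\end{prop}

\begin{proof}
(A) The $A_j$ are symmetric, so $\LL_\A(P)=\LL_\A(P^T)$. Since
$E_{12}\in\M_r$, the function $P_{12}-P_{21}$ is nonzero on $\M_r$. Thus
$P\ne P^T$ almost everywhere.

(B) The rotations and the reflections span two orthogonal planes $H_+$ and
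$H_-$ in $\R^{2\times2}$. Two generic rotations and two generic reflections
form a basis, which proves the first claim. On any other component, one of
the planes contains a unit vector $D$ orthogonal to every $A_j$. The map
$P\mapsto P-2\ip{D,P}D$ preserves $\LL_\A(P)$ and the Frobenius norms of the
components $P_\pm\in H_\pm$. Since $2\det P=\|P_+\|^2-\|P_-\|^2$, it also
preserves $\M_r$. It moves every $P$ with $\ip{D,P}\ne0$, and by Proposition
\ref{pr:span}(A) this is almost every $P\in\M_r$.
\end{proof}

\begin{remark}
Orthogonal projections do suffice when the unknown matrix is symmetric. Let
$\M$ be any variety of real symmetric matrices, for instance those of rank at
most $r$. By Theorem \ref{th:general} and Proposition \ref{pr:span}(D),
$N>\dim\M$ generic orthogonal projections of prescribed ranks in $[1,d-1]$
have the almost everywhere $\M$-recovery property.
\end{remark}

\begin{thebibliography}{99}

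\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy,
\emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{BGMV} P. Breiding, F. Gesmundo, M. Micha{\l}ek and
N. Vannieuwenhoven, Algebraic compressed sensing,
\emph{Appl. Comput. Harmon. Anal.} 65 (2023), 374--406.

\bibitem{Canny} J. Canny, Generalised characteristic polynomials,
\emph{J. Symbolic Comput.} 9 (1990), 241--250.

\bibitem{ENP} Y. C. Eldar, D. Needell and Y. Plan, Uniqueness conditions for
low-rank matrix recovery, \emph{Appl. Comput. Harmon. Anal.} 33 (2012),
309--314.

\bibitem{GGU} F. Gesmundo, A. Grosdos and A. Uschmajew, Identifiability
through special linear measurements, arXiv:2505.24328.

\bibitem{GSS} Z. Guo, N. Saxena and A. Sinhababu, Algebraic dependencies and
PSPACE algorithms in approximative complexity, arXiv:1801.09275.

\bibitem{Harris} J. Harris, \emph{Algebraic Geometry: A First Course},
Springer, 1992.

\bibitem{Kayal} N. Kayal, The complexity of the annihilating polynomial,
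\emph{Proc. IEEE Conference on Computational Complexity}, 2009.

\bibitem{Lee} J. M. Lee, \emph{Introduction to Smooth Manifolds}, 2nd ed.,
Springer, 2013.

\bibitem{Perron} O. Perron, Bemerkungen zur Algebra,
\emph{Sitzungsber. Bayer. Akad. Wiss., Math.-Naturwiss. Abt.} (1924), 87\,ff.

\bibitem{RSB} E. Riegler, D. Stotz and H. B\"olcskei, Information-theoretic
limits of matrix completion, arXiv:1504.04970.

\bibitem{RWX} Y. Rong, Y. Wang and Z. Xu, Almost everywhere injectivity
conditions for the matrix recovery problem,
\emph{Appl. Comput. Harmon. Anal.} 50 (2021), 386--400. Statements and
numbering refer to the arXiv version.

\bibitem{WX} Y. Wang and Z. Xu, Generalized phase retrieval: measurement
number, matrix recovery and beyond, arXiv:1605.08034.

\end{thebibliography}

\end{document}
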